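# On the loss of orthogonality of block classical Gram-Schmidt for monomial Krylov bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carson, Lund, Ma, and Oktay bound the loss of orthogonality of block classical Gram-Schmidt on $p$ blocks by $\mathcal O(\varepsilon)\kappa^{p-1}$ at best, and they test the method on monomial Krylov matrices. We determine how far this bound can be improved for a basis $[v,Av,\dots,A^{n-1}v]$ with $\|A\|\le1$, when $\mathcal O(\varepsilon)$ may hide polynomial factors in the dimensions. For positive semidefinite $A$ and small enough $\varepsilon$, the exponent $p-1$ can be replaced by $\log_{1+\sqrt2}p+5$. For every fixed block size and all large $p$, it cannot be replaced by $\log_{1+\sqrt2}p-5$.

The cause is a factorial amplification of rounding errors. For a fixed block size and a spectral measure on $[0,1]$ whose recurrence coefficients have positive limits, generic errors are amplified by $(n!)^2c^{n+o(n)}$ until orthogonality is lost. We identify $c$, which for single columns involves the first zero of the Bessel function $J_0$. We also give examples in binary round-to-nearest arithmetic of increasing precision, for which the loss of orthogonality reaches $1/2$ although $\kappa=\varepsilon^{-o(1)}$.

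**Keywords:** Gram-Schmidt, loss of orthogonality, Krylov matrices, orthogonal polynomials, lower bounds

**MSC:** 65F25, 65G50, 42C05, 47B35

**Novelty statement:** For monomial Krylov bases of positive semidefinite operators, the best exponent of the condition number is found up to an additive constant, for fixed block size and many blocks. It is logarithmic in the number of blocks.

## 1 Introduction

Block classical Gram-Schmidt (`BCGS`) can be implemented with two synchronization points per block, and it is the starting point for many communication-avoiding orthogonalization methods [4, 6, 7]. Its Pythagorean and reorthogonalized variants have error bounds with small, fixed powers of the condition number. For the basic method, the proven bounds are far above what is seen in experiments.

Let $\mathcal X=[X_1,\dots,X_p]\in\mathbb R^{m\times n}$ have full column rank, with $p$ blocks of $s$ columns each, so that $n=ps$. Write $\kappa=\kappa(\mathcal X)$, and let $\bar{\mathcal Q}$ and $\bar{\mathcal R}$ be the QR factors computed with unit roundoff $\varepsilon$. We study the *loss of orthogonality (LOO)*
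$$\omega=\|I-\bar{\mathcal Q}^T\bar{\mathcal Q}\|$$
and, along the way, the Cholesky residual $\mathcal X^T\mathcal X-\bar{\mathcal R}^T\bar{\mathcal R}$.

For $s=1$, the bound $\mathcal O(\varepsilon)\kappa^{n-1}$ goes back to Kiełbasiński [10]. Giraud et al. [8] gave a bound quadratic in $\kappa$. Smoktunowicz, Barlow, and Langou [12] showed that it requires a Pythagorean formula for the diagonal of $\bar{\mathcal R}$, and they gave numerical examples in which the standard method exceeds it. The Pythagorean analysis is extended to blocks in [5].

For `BCGS` itself, Carson, Lund, Ma, and Oktay [4, Theorem 1] obtain the exponent $p-1$ when each block is factored by Householder QR. They report finding no example that attains it. Their evidence that the exponent $2$ fails comes from test matrices assembled from monomial Krylov bases
$$\mathcal X=[v,\ Av,\ \dots,\ A^{n-1}v],\qquad \|A\|\le1. \tag{1}$$
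(Normalizing $A$ only rescales the columns.) This raises the question of what the right exponent is on such matrices, and whether it is bounded.

In Section 2 we prove that $\omega\le\mathcal O(\varepsilon)(8p)^{2n}\kappa^2$ for every matrix (1), once $\varepsilon$ is small enough. In Section 3 we find the exact growth rate for fixed $s$. It applies when the spectral measure of $(A,v)$ approximates a measure on $[0,1]$ whose recurrence coefficients tend to $a,b>0$. The rate is
$$\Gamma_n=(n!)^2\Bigl(\frac{a}{b\,\tau_s}\Bigr)^{2n}, \tag{2}$$
up to a factor $e^{o(n)}$. Here $\tau_s$ depends only on the block size, and $2\tau_1=2.4048\ldots$ is the first zero of $J_0$. Section 4 shows that this rate is attained by almost every pattern of inner product errors, and also by examples in round-to-nearest arithmetic. In Section 5 we conclude that, for positive semidefinite $A$, fixed $s$, and large $p$, the best exponent lies within $5$ of $\log_{1+\sqrt2}p$. Section 6 discusses the limits of these results.

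We use the following notation. Scalar entries are written $M(i,j)$ and indexed from $0$. Blocks are written $M_{kl}$ and indexed from $1$. We write $i\prec j$ if index $i$ lies in an earlier block than index $j$. The matrices $\mathcal X_k,\bar{\mathcal Q}_k,\bar{\mathcal R}_k$ and the LOO $\omega_k$ refer to the first $k$ blocks, with $\omega_0=0$. The block diagonal part of $M$ is $\operatorname{bdiag}(M)$. The norm $\|\cdot\|$ is the 2-norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and inequalities involving $|M|$ hold entrywise. Finally, $\mathcal O(\varepsilon)$ means $\varepsilon$ times a suitable polynomial of fixed degree in $m$ and $n$.

## 2 An improved upper bound for Krylov matrices

We consider the method `BCGS-A` of [4], which permits a separate intraorthogonalization routine for the first block.

> **Algorithm 1** (`BCGS-A`)
> 1. $[Q_1,R_{11}]=\mathtt{IO}_{\mathrm A}(W_1)$, where $W_1=X_1$
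> 2. **for** $k=2,\dots,p$
> 3. $\qquad\mathcal R_{1:k-1,k}=\mathcal Q_{k-1}^TX_k$
> 4. $\qquad W_k=X_k-\mathcal Q_{k-1}\mathcal R_{1:k-1,k}$
> 5. $\qquad[Q_k,R_{kk}]=\mathtt{IO}(W_k)$

We assume that, whenever $\mathcal O(\varepsilon)\kappa^2(W)\le1$, both routines return an upper triangular $\bar R$ with positive diagonal such that
$$\|W-\bar Q\bar R\|\le\mathcal O(\varepsilon)\|W\|,\qquad \|W^TW-\bar R^T\bar R\|\le\mathcal O(\varepsilon)\|W\|^2. \tag{3}$$
This covers Householder QR, modified Gram-Schmidt [9, Chapter 19], and Cholesky QR (`CholQR`) [15].

### 2.1 Local errors and their propagation

For any $\bar{\mathcal Q}$ and any nonsingular upper triangular $\bar{\mathcal R}$, define
$$E=\bar{\mathcal Q}^T\bar{\mathcal Q}-I,\qquad G=\bar{\mathcal R}^TE\bar{\mathcal R},\qquad D=\operatorname{bdiag}(G),\qquad F=G-D,$$
$$Y=\bar{\mathcal R}^{-1}\operatorname{diag}(\bar{\mathcal R}),\qquad Z=\bar{\mathcal R}^{-1}\operatorname{bdiag}(\bar{\mathcal R})=Y\operatorname{bdiag}(Y^{-1}).$$
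Let $B$ be block diagonal with $B_{kk}=\bar R_{kk}^TE_{kk}\bar R_{kk}$. We call $\Xi=B+F$ the *local error*. With $\mathcal T_Z(M)=\operatorname{bdiag}(Z^TMZ)$, the definitions give $\mathcal T_Z(G)=B$, that is,
$$\mathcal T_Z(D)=B-\mathcal T_Z(F). \tag{4}$$
Since $Z$ is block upper triangular with identity diagonal blocks, (4) determines $D$ by forward substitution. For the first $k$ blocks, all of these matrices are leading sections of the full ones.

Up to the residual of the factorization, $G$ is the Cholesky residual. The observation that only its diagonal part can become large is from [12]; see also [5]. For $s=1$, the matrix of (4) is the transposed Hadamard square of $Z$. A link between the stability of classical Gram-Schmidt and Hadamard products was drawn by Yamamoto [14].

For Algorithm 1, put $\Delta\mathcal X=\bar{\mathcal Q}\bar{\mathcal R}-\mathcal X$ and $\Delta S_k=\bar{\mathcal R}_{1:k-1,k}-\bar{\mathcal Q}_{k-1}^TX_k$. Then
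$$F_{1:k-1,k}=\bar{\mathcal R}_{k-1}^T\bigl(\bar{\mathcal Q}_{k-1}^T\Delta X_k-\Delta S_k\bigr). \tag{5}$$
The following lemma adapts the one-step analysis of [4, Section 2.2] and holds for any input.

**Lemma 1.** *There is $\delta_0=\mathcal O(\varepsilon)$ with the following property. If $\mathcal O(\varepsilon)\kappa^2\le1$, then Algorithm 1 runs to completion, and*
$$\|\Delta\mathcal X\|\le\delta_0\|\mathcal X\|,\qquad \|\Xi\|\le\delta_0\|\mathcal X\|^2.$$
*Moreover, $\omega_k\le4\kappa\,\omega_{k-1}+\delta_0\kappa^2$ whenever $\omega_{k-1}\le\frac12$.*

*Proof.* Assume inductively that $\|\bar Q_i\|\le2$ for $i<k$. By the standard bounds for matrix products, $\Delta S_k$ and the error in line 4 are $\mathcal O(\varepsilon)\|\mathcal X\|$, and $\|\bar W_k\|\le5p\|\mathcal X\|$.

We have $\bar{\mathcal Q}_{k-1}=(\mathcal X_{k-1}+\Delta\mathcal X_{k-1})\bar{\mathcal R}_{k-1}^{-1}$. Hence $\bar W_k$ equals an $\mathcal O(\varepsilon)\|\mathcal X\|$ perturbation of $\mathcal X_k$ times a matrix whose last block is $I$. It follows that $\sigma_{\min}(\bar W_k)\ge\frac34\sigma_{\min}(\mathcal X)$, so (3) applies and gives
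$$\sigma_{\min}(\bar R_{kk})\ge\tfrac12\sigma_{\min}(\mathcal X),\qquad \|\Delta X_k\|\le\mathcal O(\varepsilon)\|\mathcal X\|,\qquad \|B_{kk}\|\le\mathcal O(\varepsilon)\|\mathcal X\|^2.$$
Thus $\|E_{kk}\|\le\mathcal O(\varepsilon)\kappa^2$ and $\|\bar Q_k\|\le2$. This closes the induction with constants independent of $k$, and (5) bounds $F$. The last claim follows from
$$\bar{\mathcal Q}_{k-1}^T\bar Q_k\bar R_{kk}=(I-\bar{\mathcal Q}_{k-1}^T\bar{\mathcal Q}_{k-1})\bar{\mathcal Q}_{k-1}^TX_k+\mathcal O(\varepsilon)\|\mathcal X\|.\qquad\square$$

### 2.2 Loss of orthogonality of `BCGS-A`

For a Krylov matrix, $Z$ can be bounded without reference to $\kappa$. Let $P(h)$ be the upper triangular Pascal matrix with entries $\binom ji h^{j-i}$. It satisfies $P(h)P(h')=P(h+h')$. For $h\ge1$, summing its entries shows that its $n\times n$ section has norm at most $(1+h)^n$.

**Lemma 2.** *Let $R$ be nonsingular and upper triangular. Suppose that its columns satisfy $Re_{j+1}=HRe_j$, where $H$ is upper Hessenberg and $\|H\|\le h$. Then the matrices $Y$ and $Z$ formed from $R$ satisfy*
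$$|Y|\le P(h),\qquad |Y^{-1}|\le P(h),\qquad |Z|\le P(2h).$$

*Proof.* Column $j$ of $Y$ holds the coefficients of a monic polynomial $\pi$ of degree $j$ for which $\pi(H)e_0$ is a multiple of $e_j$. Since $H$ is unreduced, $\pi$ is the characteristic polynomial of the leading $j\times j$ section of $H$. Its zeros have modulus at most $h$, which gives the first bound.

Next,
$$Y^{-1}(i,j)=\frac{H^j(i,0)}{H(1,0)\cdots H(i,i-1)}.$$
Expand the numerator as a sum over walks from $0$ to $i$. Each step raises the index by at most one. For every $l<i$, cut the walk at its last step from $l$ to $l+1$. These steps cancel the denominator, leaving
$$Y^{-1}(i,j)=\sum_{k_0+\dots+k_i=j-i}\ \prod_{l=0}^i (H_{[l]})^{k_l}(l,l),$$
where $H_{[l]}$ is the principal submatrix on the indices $\ge l$. There are $\binom ji$ terms, each of modulus at most $h^{j-i}$. The third bound follows from $Z=Y\operatorname{bdiag}(Y^{-1})$. $\square$

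**Theorem 1.** *Let $\mathcal X$ have the form (1), and assume (3). If $\mathcal O(\varepsilon)(8p)^{2n}\kappa^3\le1$, then*
$$\|\mathcal X^T\mathcal X-\bar{\mathcal R}^T\bar{\mathcal R}\|\le\mathcal O(\varepsilon)(8p)^{2n}\|\mathcal X\|^2,\qquad \omega\le\mathcal O(\varepsilon)(8p)^{2n}\kappa^2.$$
*The same holds if $\mathcal X$ is stored with an error of norm $\mathcal O(\varepsilon)\|\mathcal X\|$.*

*Proof.* We count any storage error as part of $\Delta\mathcal X$. Suppose that $\omega_k\le\frac12$, and restrict all matrices to the first $k$ blocks, while $\kappa$, $\|\mathcal X\|$, and $\sigma_{\min}(\mathcal X)$ keep their meaning. Then $\|\bar{\mathcal R}^{-1}\|\le2/\sigma_{\min}(\mathcal X)$.

Let the superscripts $+$ and $-$ denote deletion of the first and the last column, respectively. Let $R'$ be $\bar{\mathcal R}$ without its last row and column. The Hessenberg matrix $H=\bar{\mathcal R}^+(R')^{-1}$ satisfies
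$$\bar{\mathcal Q}H=A\bar{\mathcal Q}^-+(\Delta\mathcal X^+-A\,\Delta\mathcal X^-)(R')^{-1},$$
so $\|H\|\le\sqrt3+\mathcal O(\varepsilon)\kappa\le2$. After appending a zero column to $H$, Lemma 2 gives $|Z|\le P(4)$.

Solving (4) yields
$$D_{ll}=\sum_{k_0<\dots<k_q=l}(-1)^q\,\Pi^T\bigl(B_{k_0k_0}-Z_{:,k_0}^TFZ_{:,k_0}\bigr)\Pi,\qquad \Pi=Z_{k_0k_1}\cdots Z_{k_{q-1}k_q}.$$
There are at most $2^{p-1}$ terms. Both $|\Pi|$ and $|Z_{:,k_0}\Pi|$ are bounded by submatrices of $P(4p)$, whose norm is at most $(5p)^n$. Since $\|B\|\le\|\Xi\|$ and $\|F\|\le2\|\Xi\|$,
$$\|G\|\le\bigl(2+3\cdot2^{p-1}(5p)^{2n}\bigr)\|\Xi\|\le2\delta_0(8p)^{2n}\|\mathcal X\|^2.$$
Therefore $\omega_k\le\|\bar{\mathcal R}^{-1}\|^2\|G\|\le8\delta_0(8p)^{2n}\kappa^2$. Lemma 1 then gives $\omega_{k+1}\le33\,\delta_0(8p)^{2n}\kappa^3\le\frac12$. It also gives $\omega_1\le\frac12$, so induction on $k$ completes the proof. $\square$

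For fixed dimensions, the dependence on $\kappa$ is thus at most quadratic. The rest of the paper shows that a factor of the form $(cp)^{2n}$ cannot be avoided.

## 3 Derivation of the exact growth rate

From now on $s$ is fixed. We rescale (4) so that it becomes a compact perturbation of a block Toeplitz system. A Fredholm index then shows that a growing solution exists, despite the alternating signs in the sum above.

### 3.1 A block Toeplitz limit

Let $\mathcal H$ be the Hilbert space of infinite, symmetric, block diagonal matrices with finite Frobenius norm. With respect to the Frobenius norm, bounded matrices $Z$ and $Z'$ satisfy
$$\|\mathcal T_Z\|\le\|Z\|^2,\qquad \|\mathcal T_Z-\mathcal T_{Z'}\|\le(\|Z\|+\|Z'\|)\,\|Z-Z'\|. \tag{6}$$

We use two standard facts about block Toeplitz operators [2, Chapter 6]. Let $\mathcal F$ be an entire, square matrix function, acting by multiplication on vector power series with square summable coefficients.

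- The norm of this operator is $\max_{|z|\le1}\|\mathcal F(z)\|$.
- If $\det\mathcal F$ has no zero on the unit circle, the operator is Fredholm. Its index is minus the number of zeros of $\det\mathcal F$ in the unit disc.

For real $t$, let $N_t$ be the infinite upper triangular Toeplitz matrix with entries $(-t)^{j-i}/(j-i)!$. For $t>0$ put $\mathcal Z_t=N_t\operatorname{bdiag}(N_{-t})$. This matrix is block Toeplitz, and $\|\mathcal Z_t\|\le e^{2t}$. Let $U_0=I,U_1,U_2,\dots$ be the first block row of $\mathcal Z_1$. Define the entire function
$$\varphi_s(z)=\det\Bigl(M\mapsto\sum_{k\ge0}z^k\,U_k^TMU_k\Bigr),$$
where the map acts on symmetric $s\times s$ matrices.

The blocks of $\mathcal Z_t$ are $t^{ks}\Theta^{-1}U_k\Theta$, with $\Theta=\operatorname{diag}(1,t,\dots,t^{s-1})$. Hence $\mathcal T_{\mathcal Z_t}$ is a block Toeplitz operator on $\mathcal H$ whose symbol has determinant $\varphi_s(t^{2s}z)$.

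**Lemma 3.** *The function $\varphi_s$ has a zero. If $\tau_s^{2s}$ is the smallest modulus of a zero, then $0<\tau_s\le32s$.*

*Proof.* We have $\varphi_s(0)=1$ and $\varphi_s'(0)=\frac12\bigl((\operatorname{tr}U_1)^2+\operatorname{tr}U_1^2\bigr)$. The formula for partial alternating sums of binomial coefficients gives
$$U_1(i,j)=\sum_{l=0}^j\frac{(-1)^{s+l-i}}{(s+l-i)!\,(j-l)!}=\frac{(-1)^{s-i}}{(s-1-i)!\,j!\,(s+j-i)}.$$
So $\operatorname{tr}U_1=0$ for $s\ge2$, and $\operatorname{tr}U_1=-1$ for $s=1$. By partial fractions and symmetry in $i$ and $j$,
$$s\,((s-1)!)^2\operatorname{tr}U_1^2=\sum_{i,j=0}^{s-1}\frac{(-1)^{i+j}\binom{s-1}i\binom{s-1}j}{s+j-i}=\int_0^1(1-x)^{s-1}(x-1)^{s-1}dx=\frac{(-1)^{s-1}}{2s-1}.$$
In all cases $|\varphi_s'(0)|\ge1/(4(s!)^2)$.

Suppose that $\varphi_s$ has no zero in the disc $|z|<t^{2s}$. By (6), the symbol of $\mathcal T_{\mathcal Z_t}$ has norm at most $e^{4t}$, and it has order $s(s+1)/2$. Thus $\operatorname{Re}\log\varphi_s\le2s(s+1)t$ on this disc. Carathéodory's inequality for the first Taylor coefficient gives $t^{2s}|\varphi_s'(0)|\le4s(s+1)t$. Using $s!\le s^{s-1}$, we obtain
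$$t^{2s-1}\le16s(s+1)(s!)^2\le32s^{2s}\le(32s)^{2s-1}.\qquad\square$$

For $s=1$ we have $\varphi_1(z)=\sum_kz^k/(k!)^2=J_0(2\sqrt{-z})$, so $2\tau_1$ is the first zero of $J_0$. The recurrence with squared binomial coefficients that belongs to this function was studied by Carlitz [3].

### 3.2 Rescaling the computed factors

Fix a positive measure $\mu$ on $[0,1]$ with infinite support and mass at most $1$. Assume that its orthonormal polynomials satisfy
$$xq_j=b_{j+1}q_{j+1}+a_jq_j+b_jq_{j-1},\qquad a_j\to a>0,\quad b_j\to b>0. \tag{7}$$
For example, the uniform measure on $[\alpha,\beta]$ has $a=(\alpha+\beta)/2$ and $b=(\beta-\alpha)/4$; see [13].

Let $R_\mu(i,j)=\int q_i(x)x^j\,d\mu$ be the Cholesky factor of the moment matrix. Let $R_{\mu,n}$ be its $n\times n$ section, and form $Y_\mu$ and $Z_\mu$ from $R_\mu$ as in Section 2.1. Successive columns of $R_\mu$ are related by the Jacobi matrix of (7), which has norm at most $1$ and positive entries $a_j,b_j$. Consequently the columns of $R_\mu$ have norm at most $1$, and $R_\mu(i,j)>0$ for $i\le j$. The diagonal entries $r_j=r_0b_1\cdots b_j=b^{j+o(j)}$ are nonincreasing.

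We work with sequences of problems in which $p\to\infty$, possibly along a subsequence, and we omit the index $p$. Constants $C$ and $c$ do not depend on $p$. We say that a sequence $\mathcal X$ *follows $\mu$* if
$$\|I-(\mathcal XR_{\mu,n}^{-1})^T(\mathcal XR_{\mu,n}^{-1})\|\to0.$$
For (1), this means that $q_0(A)v,\dots,q_{n-1}(A)v$ are nearly orthonormal.

In the rest of this section we assume only that $\bar{\mathcal R}$ has positive diagonal and that, for some positive numbers $\delta\to0$,
$$\bar{\mathcal Q}\bar{\mathcal R}\text{ follows }\mu,\qquad \omega\le\tfrac12,\qquad |\Xi(i,j)|\le2^{i+j}\delta. \tag{8}$$
Put $L=R_{\mu,n}\bar{\mathcal R}^{-1}$. Since $\bar{\mathcal Q}=(\bar{\mathcal Q}\bar{\mathcal R}R_{\mu,n}^{-1})L$, we have $\|L\|,\|L^{-1}\|\le2$ for large $p$. We extend $L$ to an infinite matrix by the identity. This extends $\bar{\mathcal R}=L^{-1}R_\mu$, $Y$, and $Z$ as well. We extend $G,D,F,B,\Xi$ by zeros.

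For $t>0$, let $\sigma_j=j!\,(a/t)^j$ and $\Sigma=\operatorname{diag}(\sigma_j)$, and write $\tilde M=\Sigma M\Sigma^{-1}$.

**Lemma 4.** *Assume (8), and fix $t>0$.*

1. *The entries on the $d$th superdiagonal of $\tilde Y^{\pm1}$, $\tilde Z$, $\tilde Y_\mu^{\pm1}$, and $\tilde Z_\mu^{\pm1}$ have modulus at most $C^{d+1}/d!$.*
2. *The matrix $\tilde Z_\mu-\mathcal Z_t$ is a norm limit of matrices with finitely many nonzero entries.*
3. *We have $\bar{\mathcal R}\to R_\mu$ entrywise, and $\|\tilde Z-\tilde Z_\mu\|\to0$.*

*Proof.* Bounds of the form in part 1 are preserved by products and by $\operatorname{bdiag}$. Also, the norm of a matrix is at most the sum over its diagonals of the supremum of the moduli on that diagonal.

By Lemma 2, the entries on the $d$th superdiagonal of $\tilde Y_\mu^{\pm1}$ have modulus at most $(t/a)^d/d!$. The zeros of $q_j$ lie in $[0,1]$ and sum to $a_0+\dots+a_{j-1}=ja+o(j)$. For fixed $d$, their $d$th elementary symmetric function is therefore $(ja)^d/d!+o(j^d)$. Hence
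$$\tilde Y_\mu(j-d,j)\to(-t)^d/d!\qquad(j\to\infty).$$
The diagonal blocks of $\tilde Y_\mu$ and their inverses converge accordingly. So each superdiagonal of $\tilde Z_\mu-\mathcal Z_t$ tends to zero. This proves part 2, and part 1 for the matrices formed from $\mu$.

For fixed $k$, the matrices $\bar{\mathcal R}_k^{\pm1}$ are bounded. Forward substitution in (4) then gives $\omega_k\le C_k\delta\to0$. Every fixed section of $L^TL$ thus tends to $I$. By continuity of the Cholesky factor, $L\to I$ entrywise, and so $\bar{\mathcal R}\to R_\mu$ entrywise.

Now write $Y=Y_\mu K$, where
$$K=\operatorname{diag}(r_j)^{-1}\,L\operatorname{diag}(L)^{-1}\operatorname{diag}(r_j).$$
The matrices $K^{\pm1}$ are unit upper triangular with entries of modulus at most $4$. For $1\le d\le j$,
$$|\tilde K^{\pm1}(j-d,j)|\le|K^{\pm1}(j-d,j)|\,\frac{(t/a)^d}{j\,(d-1)!}.$$
This completes part 1. For each $d\ge1$, the right side tends to zero uniformly in $j$: for bounded $j$ use $L\to I$, and for large $j$ use the factor $1/j$. Hence $\|\tilde K^{\pm1}-I\|\to0$, and part 3 follows from $\tilde Z=\tilde Y\operatorname{bdiag}(\tilde Y^{-1})$. $\square$

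Part 3 needs only $\omega\le\frac12$. We can therefore follow the errors until orthogonality is lost, without discarding any higher-order terms.

**Lemma 5.** *Let $\mathcal T=\mathcal T_{\tilde Z_\mu}$ act on $\mathcal H$.*

1. *If $t<\tau_s$, then $\mathcal T$ is invertible.*
2. *There are $t_0>\tau_s$ and a symmetric block diagonal matrix $\Psi\ne0$ such that, for all $t\in(\tau_s,t_0)$, the operator $\mathcal T$ is bounded below and $\Sigma\Psi\Sigma\in\mathcal H$ is orthogonal to its range.*

*Proof.* Changing finitely many entries of $Z$ changes $\mathcal T_Z$ by an operator of finite rank. By (6) and Lemma 4, $\mathcal T-\mathcal T_{\mathcal Z_t}$ is therefore compact, and the two operators have the same index. Forward substitution shows that $\mathcal T$ is injective. For $t<\tau_s$ the index is zero, which proves part 1.

Choose $t_0$ so that $\varphi_s$ has no zero with $\tau_s^{2s}<|z|<t_0^{2s}$. On $(\tau_s,t_0)$ the index is a negative constant. Thus $\mathcal T$ is bounded below, and the orthogonal complement of its range has a constant, finite, positive dimension. This complement consists of the matrices $\Sigma\Psi\Sigma\in\mathcal H$ with
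$$\operatorname{bdiag}(Z_\mu\Psi Z_\mu^T)=0. \tag{9}$$
Equation (9) does not involve $t$, and the condition $\Sigma\Psi\Sigma\in\mathcal H$ weakens as $t$ increases. The spaces of admissible $\Psi$ are nested and have equal dimension, so they coincide. $\square$

### 3.3 Growth of the loss of orthogonality

Define
$$\Lambda=\Psi-Z_\mu\Psi Z_\mu^T,$$
which depends only on $s$ and $\mu$. Since $\Sigma\Lambda\Sigma$ has finite Frobenius norm,
$$\sum_{i,j}2^{i+j}|\Lambda(i,j)|<\infty. \tag{10}$$
Since $\tilde Z_\mu$ is invertible, $Z_\mu\Psi Z_\mu^T\ne0$. By (9), the matrix $\Lambda$ is not block diagonal.

**Theorem 2.** *Fix $s$ and $\mu$ as in (7), assume (8), and let $\Gamma_n$ be given by (2). Then $\omega\le\delta\,\Gamma_ne^{o(n)}$. If in addition $\liminf|\langle\Lambda,\Xi\rangle|/\delta>0$, then*
$$\omega=\delta\,\Gamma_n\,e^{o(n)}.$$

*Proof.* For $M\in\{G,D,F,B\}$, write $\hat M=\Sigma^{-1}M\Sigma^{-1}$. By (8), $\|\hat B\|_F+\|\hat F\|_F\le C\delta$. Also put
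$$\hat E(i,j)=E(i,j)\,\frac{\bar{\mathcal R}(i,i)\,\bar{\mathcal R}(j,j)}{\sigma_i\sigma_j}.$$
On $n\times n$ sections we then have $\hat E=\tilde Y^T\hat G\tilde Y$. Note that $\bar{\mathcal R}(j,j)/r_j\in[\frac12,2]$. Fix a small $\eta>0$ and set $t_\pm=\tau_se^{\pm\eta}$.

*Upper bound.* Take $t=t_-$. By Lemmas 4 and 5, $\mathcal T_{\tilde Z}$ has a uniformly bounded inverse for large $p$. By (4) and triangularity, $\hat D$ consists of the first $p$ blocks of $\mathcal T_{\tilde Z}^{-1}(\hat B-\mathcal T_{\tilde Z}(\hat F))$. Hence
$$\|\hat E\|_F\le C\delta\qquad(t=t_-). \tag{11}$$
It follows that $\omega\le C\delta\max_{j<n}(\sigma_j/r_j)^2\le\delta\,\Gamma_ne^{2\eta n+o(n)}$.

*Lower bound.* Take $t=t_+$. By (4),
$$\mathcal T_{\tilde Z}(\hat D+\hat F)=\hat B+S,$$
where $S\in\mathcal H$ vanishes in the first $p$ blocks. Replacing $\tilde Z$ by $\tilde Z_\mu$ and using (6), we obtain
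$$\mathcal T_{\tilde Z_\mu}(\hat D)=\hat B-\mathcal T_{\tilde Z_\mu}(\hat F)+S+o(1)\,(\|\hat D\|_F+\delta). \tag{12}$$
The operator on the left is bounded below, so $\|\hat D\|_F\le C(\delta+\|S\|_F)$.

Take the inner product of (12) with $\Sigma\Psi\Sigma$. The left side vanishes. By (9), the first two terms on the right contribute $\langle\Lambda,\Xi\rangle$. Thus $|\langle\Lambda,\Xi\rangle|\le C\|S\|_F+o(\delta)$, and so
$$\|S\|_F\ge c\,\delta. \tag{13}$$

It remains to bound $S$ in terms of $\omega$. Let $V$ be the $n\times n$ section of $\tilde Y^{-1}$ times the part of $\tilde Z$ in rows $<n$ and columns $\ge n$. The nonzero blocks of $S$ are the diagonal blocks of $V^T\hat EV$. By Lemma 4, row $n-i$ of $V$ has norm at most $\nu_i=C^{i+1}/i!$. Therefore
$$\|S\|_F\le\sum_{i,j=1}^n\nu_i\nu_j\,|\hat E(n-i,n-j)|.$$
We split this sum at $d=\lceil5\eta n/\ln n\rceil$.

Passing from $t_-$ to $t_+$ in (11) shows that every entry of $\hat E$ has modulus at most $C\delta e^{4\eta n}$. Since $\sum_{i>d}\nu_i=e^{-5\eta n+o(n)}$, the terms with $\max(i,j)>d$ sum to $o(\delta)$.

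For $i\le d$ we have $1/(n-i)!\le n^d/n!$, and hence
$$r_{n-i}/\sigma_{n-i}\le\Gamma_n^{-1/2}e^{6\eta n+o(n)}.$$
The remaining terms thus sum to at most $\omega\,\Gamma_n^{-1}e^{12\eta n+o(n)}$. With (13), this gives $\omega\ge\delta\,\Gamma_ne^{-12\eta n-o(n)}$. Since $\eta$ is arbitrary, the theorem follows. $\square$

## 4 Attainability of the growth rate

By Theorem 2, it suffices to show that one linear functional of the local errors is not small. We begin with the sensitivity of this functional to the inner products in line 3. For $l\prec j$, let
$$\chi(l,j)=-2\sum_{i:\ l\le i\prec j}R_\mu(l,i)\,\Lambda(i,j).$$
These numbers are absolutely summable by (10). They are not all zero, because $\Lambda$ is not block diagonal and the sections of $R_\mu$ are nonsingular.

### 4.1 Generic errors in the inner products

The errors in the next theorem are permitted by the standard model of floating-point arithmetic. The intraorthogonalization is exact.

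**Theorem 3.** *Fix $s$ and $\mu$ as in (7), let $\mathcal X$ follow $\mu$, and let $\varepsilon\to0$ at any rate. Fix numbers $u(l,j)\in[-1,1]$ for $l\prec j$. Suppose that Algorithm 1 computes the inner product for $\mathcal R(l,j)$ with relative error $\varepsilon u(l,j)$ and commits no other errors. If*
$$\sum_{l\prec j}\chi(l,j)R_\mu(l,j)\,u(l,j)\ne0, \tag{14}$$
*then*
$$\omega\ge\min\{\tfrac12,\ \varepsilon\,\Gamma_ne^{-o(n)}\}. \tag{15}$$
*Condition (14) holds almost surely if the $u(l,j)$ are independent and have densities.*

*Proof.* It suffices to consider the subsequence on which $\omega\le\frac12$. There the columns of $\mathcal X$, $\bar{\mathcal Q}$, and $\bar{\mathcal R}$ are uniformly bounded. We have $\Delta\mathcal X=0$ and $B=0$, and (5) gives $|\Xi(i,j)|\le C\varepsilon\sqrt{i+1}$ for $i\prec j$. So (8) holds with $\delta=C\varepsilon$.

By Lemma 4, for fixed $i\prec j$,
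$$\Xi(i,j)/\varepsilon\to-\sum_{l\le i}R_\mu(l,i)R_\mu(l,j)\,u(l,j).$$
By (10) and dominated convergence, $\langle\Lambda,\Xi\rangle/\varepsilon$ tends to the sum in (14). Theorem 2 now gives (15). Since $R_\mu(l,j)>0$, that sum has a nonzero coefficient, which proves the last claim. $\square$

Theorem 3 applies to the Krylov bases from which the test matrices of [4] are built. After scaling, $A$ is diagonal with evenly spaced eigenvalues $\lambda_i$ in $(0.01,1)$, and $v$ is a normalized vector of independent uniform entries $y_i\in(0,1)$. Let $\mu$ be the uniform probability measure on $[0.01,1]$. Up to the normalization of $v$, the Gram matrix of $\mathcal XR_{\mu,n}^{-1}$ has entries
$$\frac1m\sum_i3y_i^2\,q_k(\lambda_i)q_l(\lambda_i).$$
The polynomial $q_kq_l$ is bounded by $2n$ and has total variation $O(n^2)$. Each entry therefore has bias and variance $O(n^2/m)$. For $m\ge n^6$, the expected squared Frobenius distance from $I$ is $O(n^{-2})$. This is summable, so $\mathcal X$ follows $\mu$ almost surely. Appending further Krylov bases, as is done in [4], cannot decrease the LOO.

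### 4.2 Round-to-nearest arithmetic

We now remove the freedom to choose the rounding errors. As in Läuchli's example [11], we use rows with entries of order $\sqrt\varepsilon$. We repeat such a row many times, so that its predictable errors dominate all others.

Let $\lambda_i$ and $w_i$ be the nodes and weights of the $n$-point Gauss rule for $\mu$. For parameters $\lambda\in(0,1)$, $\gamma\in(\frac12,1)$, and $\theta>0$, set
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n,\lambda,\dots,\lambda),\qquad v=\bigl(\gamma\sqrt{w_1},\dots,\gamma\sqrt{w_n},\sqrt{\theta\varepsilon},\dots,\sqrt{\theta\varepsilon}\bigr)^T. \tag{16}$$
The last entry is repeated $n^2$ times, so $m=n+n^2$.

**Theorem 4.** *Fix $s$ and $\mu$ as in (7). Consider binary round-to-nearest arithmetic without underflow or overflow, with $\varepsilon\le1/n!$ and with inner products summed in their natural order. Let $\mathtt{IO}_{\mathrm A}=\mathtt{IO}$ be either `CholQR` or a routine that satisfies (3) with $o(m)\varepsilon$ in place of $\mathcal O(\varepsilon)$.*

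*There are $\lambda,\gamma,\theta$, independent of $p$ and $\varepsilon$, with the following property. When Algorithm 1 is applied to the entrywise rounded Krylov matrix of (16), it runs to completion and (15) holds.*

For $s=1$, the first choice of routine gives the textbook classical Gram-Schmidt method. The second includes Householder QR carried out in doubled precision.

*Proof.* We apply Section 3 to $\gamma^2\mu$. This measure has Cholesky factor $\gamma R_\mu$ and the same $Z_\mu$, $\Lambda$, and $\Gamma_n$ as $\mu$. We treat `CholQR` first.

*Step 1: the hypotheses (8).* By exactness of the Gauss rule, the first $n$ rows of $\mathcal X(\gamma R_{\mu,n})^{-1}$ form an orthogonal matrix. Lemma 2 gives $\|R_{\mu,n}^{-1}\|\le C^n$. Since $\varepsilon\le1/n!$, the repeated rows and all perturbations of size $\mathcal O(\varepsilon)$ remain $o(1)$ after multiplication by $C^n$. Thus $\kappa\le C^n$, Lemma 1 applies, and $\bar{\mathcal Q}\bar{\mathcal R}$ follows $\gamma^2\mu$.

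We again restrict to the subsequence on which $\omega\le\frac12$. Each inner product of length $m$ has error at most $Cn^2\varepsilon$. The errors in column $j$ from line 4, from the Cholesky factorization, and from the triangular solve are at most $C(j+1)^2\varepsilon$, independently of $m$ [9, Chapters 3, 8, and 10]. Hence (8) holds with $\delta=Cn^2\varepsilon$.

*Step 2: the error in a fixed inner product.* Let $z_j$ be the polynomial whose coefficients form column $j$ of $Z_\mu$. We have $\bar{\mathcal R}\to\gamma R_\mu$ entrywise, and $\mathcal O(\varepsilon)=o(\sqrt\varepsilon)$. So in the repeated rows, a fixed column $j$ of $\bar{\mathcal Q}$ has entries $\sqrt{\theta\varepsilon}\,(q_j(\lambda)/\gamma+o(1))$. The corresponding column of $\bar W_k$ has entries $\sqrt{\theta\varepsilon}\,(z_j(\lambda)+o(1))$.

Each fixed inner product of length $m$ therefore tends to a limit $y$ with $|y|\le1$, and its last $n^2$ terms all equal $\theta\varepsilon(g+o(1))$. The values are as follows.

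| Inner product | $y$ | $g$ |
|---|---|---|
| line 3, entry $l\prec j$ | $\gamma R_\mu(l,j)$ | $q_l(\lambda)\lambda^j/\gamma$ |
| Gram entry $(i,j)$ in `CholQR` | $\gamma^2\int z_iz_j\,d\mu$ | $z_i(\lambda)z_j(\lambda)$ |

The first $n$ terms and all multiplications contribute an error of $O(n\varepsilon)$. Suppose that $h/2<|y|<h$ for a power of two $h$. During the last $n^2$ additions the partial sum stays at $y+o(1)$, where the floating-point numbers are the multiples of $h\varepsilon$. Each of these additions then has error $\varepsilon(f(\theta)+o(1))$, where
$$f(\theta)=h\operatorname{round}(\theta g/h)-\theta g,\qquad |f|\le1,$$
provided that $f$ is continuous at $\theta$. If $y=0$, each addition has error $o(\varepsilon)$, and we put $f=0$. In both cases the total error is $n^2\varepsilon(f(\theta)+o(1))$.

*Step 3: the functional.* Write $f_{lj}$ and $f^{\mathrm G}_{ij}$ for these functions in the two rows of the table. For fixed indices, all other errors are $O(\varepsilon)=o(n^2\varepsilon)$. In particular $B(i,j)/(n^2\varepsilon)\to-f^{\mathrm G}_{ij}(\theta)$. By (5), (10), and dominated convergence,
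$$\frac{\langle\Lambda,\Xi\rangle}{n^2\varepsilon}\to\Phi(\theta):=\gamma\sum_{l\prec j}\chi(l,j)f_{lj}(\theta)-\sum_{i,j\text{ in one block}}\Lambda(i,j)f^{\mathrm G}_{ij}(\theta).$$
This holds if no $|y|$ is a power of two and every $f$ is continuous at $\theta$. Both series converge uniformly in $\theta$.

*Step 4: the parameters.* Fix a pair $l\prec j$ with $\chi(l,j)\ne0$, and denote its data by $g_*$ and $f_*$. Two of the functions $f$ can share a jump only if the ratio of their values $g$ is rational.

No $q_l$ vanishes at $0$, so the polynomials $q_l(x)x^j$ are pairwise nonproportional. Excluding countably many $\lambda$, we may assume that $g_*\ne0$ and that $g/g_*$ is irrational for every other inner product in line 3. Excluding countably many $\gamma$, we may also assume that $g/g_*$ is zero or irrational for every Gram entry, and that no $|y|$ is a power of two.

At a jump of $f_*$, all the other functions are now continuous. So $\Phi$ has a jump there, and it is nonzero on some interval. Choose $\theta$ in this interval, avoiding the countably many jumps of the functions $f$. Theorem 2 gives (15).

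For the second kind of routine, the errors of the intraorthogonalization are $o(n^2\varepsilon)$. The same proof applies with the Gram entries omitted. $\square$

## 5 Summary and consequences

The following table collects the bounds. The lower bound is for fixed $s$ and $p\to\infty$.

| Result | Input | Condition | LOO |
|---|---|---|---|
| [4, Theorem 1] | any | $\mathcal O(\varepsilon)\kappa\le\frac12$, Householder QR | $\le\mathcal O(\varepsilon)\kappa^{p-1}$, constants as in [4] |
| Theorem 1 | of the form (1) | $\mathcal O(\varepsilon)(8p)^{2n}\kappa^3\le1$ | $\le\mathcal O(\varepsilon)(8p)^{2n}\kappa^2$ |
| Theorem 3 | follows $\mu$ | generic inner product errors | $\ge\min\{\frac12,\varepsilon\Gamma_ne^{-o(n)}\}$ |
| Theorem 4 | (16) | round to nearest, $\varepsilon\le1/n!$ | $\ge\min\{\frac12,\varepsilon\Gamma_ne^{-o(n)}\}$ |

Krylov matrices of symmetric operators are exponentially ill conditioned [1]. This lets us express both bounds as powers of $\kappa$, and the leading terms of the two exponents agree.

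**Corollary 1.** *Let $\varrho=1+\sqrt2$.*

1. *Let $A$ in (1) be symmetric positive semidefinite, and assume (3). For all $s$ and $p$, if $\mathcal O(\varepsilon)\kappa^{\log_\varrho p+6}\le1$, then*
$$\omega\le\mathcal O(\varepsilon)\,\kappa^{\log_\varrho p+5}.$$
2. *Fix $s$, and let $\mu$ be Lebesgue measure on $[0,1]$. For all large $p$ and all $\varepsilon\le1/n!$, the examples of Theorem 4 satisfy $\kappa\le Cn\varrho^{2n}$ and*
$$\omega\ge\min\{\tfrac12,\ \varepsilon\,\kappa^{\log_\varrho p-4.5}\}.$$

*Proof.* The Chebyshev polynomial $T_{n-1}(2x-1)$ is bounded by $1$ on $[0,1]$. The moduli of its coefficients sum to $T_{n-1}(3)\ge\frac12\varrho^{2n-2}$. Applying $\mathcal X$ to its coefficient vector, and using $\|\mathcal X\|\ge\|v\|$, gives
$$\kappa\ge\varrho^{2n}/(12\sqrt n). \tag{17}$$
Since $\log_\varrho8<2.4$, it follows that
$$(8p)^{2n}\le(12\sqrt n\,\kappa)^{\log_\varrho p+2.4}\le C\kappa^{\log_\varrho p+3}.$$
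In the last step, (17) absorbs a factor $e^{O(\ln^2n)}$ into $C\kappa^{0.6}$, with $C$ absolute. Theorem 1 now gives part 1.

For Lebesgue measure, the moduli of the coefficients of $q_j$ sum to $|q_j(-1)|$. Laplace's integral for the Legendre polynomials [13] bounds this by $\sqrt{2j+1}\,\varrho^{2j}$. Hence $\|R_{\mu,n}^{-1}\|\le C\sqrt n\,\varrho^{2n}$. Together with $\|R_{\mu,n}\|\le\sqrt n$, this gives $\kappa\le Cn\varrho^{2n}$.

Here $a/b=2$, so Lemma 3 and $n!\ge(n/e)^n$ give $\Gamma_n\ge(p/(16e))^{2n}$. Since $16e<44$ and $\log_\varrho44<4.3$, for large $p$ we obtain
$$\Gamma_ne^{-o(n)}\ge(p/44)^{2n}\ge\Bigl(\frac{\kappa}{Cn}\Bigr)^{\log_\varrho p-4.3}\ge\kappa^{\log_\varrho p-4.5},$$
again by (17). Theorem 4 holds for every sequence $\varepsilon\le1/n!$, so the threshold for $p$ does not depend on $\varepsilon$. $\square$

In these examples $\kappa^{1/2}$ outgrows every polynomial in $m$ and $n$. Hence no bound $\mathcal O(\varepsilon)\kappa^{\log_\varrho p-5}$ holds, however small $\varepsilon$ is required to be. In particular, no bound with a fixed exponent holds for Krylov bases of positive definite diagonal matrices.

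The examples also show how early orthogonality can be lost. Take $\varepsilon$ to be the largest power of two not exceeding $1/n!$. Then for large $p$,
$$\omega\ge\tfrac12\qquad\text{while}\qquad\kappa=e^{O(n)}=\varepsilon^{-o(1)}.$$
On the same matrices, a single `CholQR` factorization of all $n$ columns has LOO at most $\varepsilon^{1-o(1)}$ [15].

## 6 Conclusions

For a monomial Krylov basis of a positive semidefinite operator and small enough $\varepsilon$, the exponent $p-1$ of [4] can be lowered to $\log_{1+\sqrt2}p+O(1)$. For fixed block size and large $p$, it can be lowered no further. The instability comes from the second-highest coefficient of the monic orthogonal polynomials, which grows linearly with the degree and enters the error recurrence twice. Even exact intraorthogonalization does not remove it.

The lower bounds are asymptotic, and the round-to-nearest examples require the precision to grow with $n$. We make no quantitative claim about double precision. The upper bounds concern a single Krylov sequence, so they do not cover concatenations of several sequences or the restarted bases of $s$-step methods. Those cases, Newton and Chebyshev bases, and lower bounds uniform in $s$ remain open.

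## References

[1] B. Beckermann. The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. *Numer. Math.*, 85:553–577, 2000.

[2] A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

[3] L. Carlitz. The coefficients of the reciprocal of $J_0(x)$. *Arch. Math.*, 6:121–127, 1955.

[4] E. Carson, K. Lund, Y. Ma, and E. Oktay. On the loss of orthogonality in low-synchronization variants of reorthogonalized block classical Gram-Schmidt. arXiv:2408.10109, 2024.

[5] E. Carson, K. Lund, and M. Rozložník. The stability of block variants of classical Gram-Schmidt. *SIAM J. Matrix Anal. Appl.*, 42:1365–1380, 2021.

[6] E. Carson, K. Lund, M. Rozložník, and S. Thomas. Block Gram-Schmidt algorithms and their stability properties. *Linear Algebra Appl.*, 638:150–195, 2022.

[7] E. Carson and Y. Ma. A stable one-synchronization variant of reorthogonalized block classical Gram-Schmidt. arXiv:2411.07077, 2024.

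[8] L. Giraud, J. Langou, M. Rozložník, and J. van den Eshof. Rounding error analysis of the classical Gram-Schmidt orthogonalization process. *Numer. Math.*, 101:87–100, 2005.

[9] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, 2nd edition, 2002.

[10] A. Kiełbasiński. Analiza numeryczna algorytmu ortogonalizacji Grama-Schmidta. *Matematyka Stosowana*, 2:15–35, 1974.

[11] P. Läuchli. Jordan-Elimination und Ausgleichung nach kleinsten Quadraten. *Numer. Math.*, 3:226–240, 1961.

[12] A. Smoktunowicz, J. L. Barlow, and J. Langou. A note on the error analysis of classical Gram-Schmidt. *Numer. Math.*, 105:299–313, 2006.

[13] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[14] Y. Yamamoto. Stability analysis of the classical Gram-Schmidt method and the Hadamard product (in Japanese). *RIMS Kôkyûroku*, no. 1995, article 19.

[15] Y. Yamamoto, Y. Nakatsukasa, Y. Yanagisawa, and T. Fukaya. Roundoff error analysis of the CholeskyQR2 algorithm. *Electron. Trans. Numer. Anal.*, 44:306–326, 2015.
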